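\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\smin}{\operatorname{smin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hJ}{\widehat J}
\newcommand{\hQ}{\widehat Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\bw}{\bar\omega}

\title{On Horizon-Free Convergence Bounds and Acceleration for Risk-Averse Natural Policy Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

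\begin{document}
\maketitle

\begin{abstract}
Entropy-regularized natural policy gradient (NPG) methods converge linearly for reinforcement learning with Expected Conditional Risk Measures (ECRMs) \citep{yu2023}. The known global iteration bounds, including the risk-neutral ones, grow at least linearly with the horizon $1/(1-\gamma)$. We show that the NPG trajectory is dominated by a scalar recursion that keeps contracting as $\gamma\to1$ and is exact in that limit. With regularization weight $\tau$ and the largest learning rate, an initial gap $\Delta_0$ falls below $\epsilon$ within $\lceil\Delta_0/\tau\rceil+\lceil\log_2\log_2(2\tau/\epsilon)\rceil$ iterations, for every discount factor and problem size. Lowering $\tau$ gradually then gives an $\epsilon$-optimal policy after $\widetilde O(\sqrt{|\cS||\cA|/(1-\gamma)})$ policy evaluations. We also bound the iteration complexity for all admissible learning rates, and we prove that a small evaluation error $\delta$ leaves a gap of order $\delta^2/(\tau(1-\gamma))$. Lower bounds accompany each result.
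\end{abstract}

\noindent{\bf Keywords:} Reinforcement Learning, Risk Measures, Natural Policy Gradient, Soft Policy Iteration, Iteration Complexity

\section{Introduction}\label{sec:intro}
A policy with low expected cost may still incur large losses on rare occasions. Risk-averse reinforcement learning (RL) addresses this by optimizing a risk measure. Expected conditional risk measures (ECRMs) \citep{homem2016} are convenient for this purpose, since they lead to a dynamic program on enlarged state and action spaces. \citet{yu2023} derived entropy-regularized natural policy gradient (NPG) updates for this program. Their main theorem, which builds on \citet{cen2022}, gives linear convergence with factor $1-(1-\gamma)(1-\omega)$. Here $\gamma$ is the discount factor and $1-\omega\in(0,1]$ is the normalized learning rate. The case $\omega=0$ is soft policy iteration (SPI).

More is known in the risk-neutral setting. \citet{zhan2023} obtained the same factor for general regularizers. The best global factor we know of is $\max\{\gamma,\omega\}$, due to \citet{lan2023} for large learning rates and proved for all learning rates, even with one-step evaluation, by \citet{chen2026}. Near the optimum, \citet{liu2024} identified the factor $\omega^2$. SPI converges quadratically there \citep{cen2022,li2023,liu2024}, but the dimension-free results require a gap of order $\tau(1-\gamma)$, where $\tau$ is the regularization weight. Without regularization, increasing learning rates give $\widetilde O(1/(1-\gamma))$ iterations \citep{xiao2022,johnson2023,nanda2026}. These global bounds all rest on discounting and become vacuous as $\gamma\to1$, even from a good initial policy.

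We show that the entropy term forces progress by itself, and we use this in three ways. First, we dominate the unmodified NPG iterates by a scalar recursion (Theorem~\ref{thm:majorant}). For SPI it says that the optimality gap satisfies
\[
\Delta_{t+1}\le\gamma\Delta_t-\tau\bigl(1-e^{-\gamma\Delta_t/\tau}\bigr).
\]
For general learning rates, the resulting complexity depends on the horizon only through the initial gap and a logarithm (Theorem~\ref{thm:complexity}). Second, we prove that SPI with a slowly decreasing weight needs $\widetilde O(\sqrt{|\cS||\cA|/(1-\gamma)})$ policy evaluations from the uniform policy (Theorem~\ref{thm:anneal}). We know of no earlier bound for an NPG method on general problems that is polynomial in the problem size and sublinear in the horizon. Third, for small evaluation errors $\delta$, we lower the error floor of \citet{yu2023} from order $\delta/((1-\omega)(1-\gamma)^2)$ to order $\delta^2/(\tau(1-\gamma))$ (Theorem~\ref{thm:inexact}). Section~\ref{sec:lower} gives lower bounds. All results include risk-neutral RL as a special case and, to our knowledge, are new there too.

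Several ingredients have precedents. Scalar majorants for Newton's method go back to Kantorovich \citep[see][]{ortega1970}, and SPI is a Newton method \citep{li2023}. Averaged $Q$-functions and one-sided Bellman inequalities are used by \citet{cen2022}, \citet{nanda2026} and \citet{chen2026}. Exponential transforms of value functions appear in \citet{kobylanski2000} and \citet{todorov2006}. Decreasing regularization was studied by \citet{yang2020} and \citet{lan2023}, and square-root schedules are familiar from path following \citep{renegar1988} and simulated annealing \citep{stefankovic2009}. The new step is Lemma~\ref{lem:gap}, which bounds the gap of a policy without paying a factor $1/(1-\gamma)$.

\section{Preliminaries}\label{sec:prelim}
We work with finite sets $\cS$ of states and $\cA$ of actions, a transition kernel $P$, costs $C(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$.

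\paragraph{Notation.} The norm $\|\cdot\|$ is the maximum norm. Inequalities and scalar functions apply entrywise. For a policy $\pi$ and a state-action function $f$, the state function $\ip{\pi}{f}$ is the mean of $f$ under $\pi$. The divergence $\KL(\pi\|\pi')$ and the relation $\propto$ are also read state by state. We write $\smin_\tau f=-\tau\log\sum e^{-f/\tau}$, where the sum is over actions. The symbol $\widetilde O$ hides logarithmic factors.

\subsection{Expected Conditional Risk Measures}
Fix $\lambda\in[0,1]$ and $\alpha\in(0,1)$. The ECRM objective replaces each cost after the first by the conditional risk $(1-\lambda)\mathbb E+\lambda\,\mathrm{CVaR}_\alpha$ of that cost, and then takes the expected discounted sum. The variational formula of \citet{rockafellar2002} expresses CVaR through a threshold $\eta$, which is chosen one step in advance.

We use the formulation of \citet{yu2023}, in which thresholds lie in a finite grid $\cH\subset[0,1]$. Actions are pairs $u=(a,\eta')\in\cA\times\cH$. From the second step on, states are pairs $x=(s,\eta)\in\cS\times\cH$. The costs of the first step and of later steps are
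\[
\bar C_1(s,u)=C(s,a)+\gamma\lambda\eta',\qquad
\bar C(x,u)=\frac{\lambda}{\alpha}[C(s,a)-\eta]_++(1-\lambda)C(s,a)+\gamma\lambda\eta'.
\]
Both lie in $[0,c_{\max}]$, where $c_{\max}=1+\lambda/\alpha$. For $f:\cS\times\cH\to\mathbb R$, put $(Pf)(s,u)=\sum_{s'}P(s'|s,a)f(s',\eta')$. We also regard $Pf$ as a function of $(x,u)$.

A policy $\pi=(\pi_1,\pi_2)$ uses $\pi_1(u|s)$ at the first step and $\pi_2(u|x)$ afterwards. Its soft value functions solve
\begin{align*}
\hQ^\pi_\tau&=\bar C+\gamma P\hJ^\pi_\tau,&\hJ^\pi_\tau&=\ip{\pi_2}{\hQ^\pi_\tau+\tau\log\pi_2},\\
Q^\pi_\tau&=\bar C_1+\gamma P\hJ^\pi_\tau,&J^\pi_\tau&=\ip{\pi_1}{Q^\pi_\tau+\tau\log\pi_1}.
\end{align*}
The unregularized objective is $J^\pi=J_0^\pi$, with minimum $J^*$. For fixed $\pi$, both $J^\pi_\tau$ and $\hJ^\pi_\tau$ are affine in $\tau$ with slopes in $[-R,0]$, where
\[
R=\frac{\log(|\cA||\cH|)}{1-\gamma}.
\]

We need two standard facts for $\tau>0$ \citep{nachum2017,geist2019}. First, a single policy $\pi^*_\tau=(p_1,p)$ minimizes the soft values at all states, and at every state and action
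\begin{equation}\label{eq:consistency}
\hJ^*_\tau=\hQ^*_\tau+\tau\log p,\qquad J^*_\tau=Q^*_\tau+\tau\log p_1 .
\end{equation}
Second, $\cB_\tau f=\smin_\tau(\bar C+\gamma Pf)$ is a monotone $\gamma$-contraction with fixed point $\hJ^*_\tau$.

\subsection{Natural Policy Gradient Updates}
Starting from strictly positive policies, the updates of \citet[Lemma~2]{yu2023} are
\begin{equation}\label{eq:npg}
\pi_1^{(t+1)}\propto(\pi_1^{(t)})^{\omega_1}e^{-(1-\omega_1)Q^{(t)}_\tau/\tau},\qquad
\pi_2^{(t+1)}\propto(\pi_2^{(t)})^{\omega}e^{-(1-\omega)\hQ^{(t)}_\tau/\tau}.
\end{equation}
In terms of their learning rate $\beta$ and scaling constants $\kappa_1,\kappa_2$, we have $\omega_1=1-\beta\tau/\kappa_1$ and $\omega=1-\beta\tau\gamma/(\kappa_2(1-\gamma))$. Their range of learning rates is exactly $\omega,\omega_1\in[0,1)$, which we assume throughout. Put $h=1-\omega$ and $\bw=\max\{\omega,\omega_1\}$. We measure errors by
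\begin{align*}
\Delta_t&=\|\hJ^{(t)}_\tau-\hJ^*_\tau\|,\\
\cE_t&=\max\bigl\{\Delta_t,\ \|J^{(t)}_\tau-J^*_\tau\|,\ \|\hQ^{(t)}_\tau-\hQ^*_\tau\|,\ \|Q^{(t)}_\tau-Q^*_\tau\|\bigr\},\\
\cD_t&=\max\bigl\{\|\log\pi_1^{(t)}-\log p_1\|,\ \|\log\pi_2^{(t)}-\log p\|\bigr\}.
\end{align*}
For the uniform initial policy, $-\tau R\le\hJ^*_\tau\le\hJ^{(0)}_\tau\le-\tau R+c_{\max}/(1-\gamma)$. Each optimal $Q$-function therefore ranges over an interval of length at most $c_{\max}/(1-\gamma)$, and \eqref{eq:consistency} gives
\begin{equation}\label{eq:uniform}
\Delta_0\le\frac{c_{\max}}{1-\gamma},\qquad \cD_0\le\frac{c_{\max}}{\tau(1-\gamma)}.
\end{equation}

\section{Global Convergence of Risk-Averse NPG Algorithms}\label{sec:main}
We first rewrite the problem relative to the optimal policy. When only the later steps matter, we write $\pi$ for $\pi_2$ and $\pi^t$ for $\pi_2^{(t)}$. Define
\[
g^\pi=\frac{\hJ^\pi_\tau-\hJ^*_\tau}{\tau}\ge0,\qquad
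F(\pi,X)=\KL(\pi\|p)+\ip{\pi}{X},\qquad
\cT^\pi f=F(\pi,\gamma Pf),
\]
and put $g_t=g^{\pi^t}$ and $E_t=\|g_t\|=\Delta_t/\tau$. Both $\hQ^\pi_\tau-\hQ^*_\tau$ and $Q^\pi_\tau-Q^*_\tau$ equal $\tau\gamma Pg^\pi$. By \eqref{eq:consistency}, $g^\pi=\cT^\pi g^\pi$. The map $\cT^\pi$ is monotone and satisfies $\cT^\pi(f+c)=\cT^\pi f+\gamma c$ for constants $c$. Iterating it shows that
\begin{equation}\label{eq:compare}
\cT^\pi f\le f+c\quad\Longrightarrow\quad g^\pi\le f+\frac{c}{1-\gamma}.
\end{equation}

Suppose $\pi\propto pe^{-X}$, and let $v=-\log\ip{p}{e^{-X}}$, so that $\pi=pe^{v-X}$. Substitution gives, for every policy $\pi'$,
\begin{equation}\label{eq:gibbs}
F(\pi',X)=v+\KL(\pi'\|\pi),\qquad \ip{\pi}{e^X}=e^v .
\end{equation}
If $X$ takes values in an interval of length $n$, then $v$ lies in the same interval. With Hoeffding's lemma, this gives
\begin{equation}\label{eq:range}
\|\log\pi-\log p\|\le n,\qquad \KL(\pi\|p)=\log\ip{\pi}{e^{X-\ip{\pi}{X}}}\le n^2/8 .
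\end{equation}
The same bounds hold for first-step policies, with $p_1$ in place of $p$.

\begin{definition}
A state-action function $X\ge0$ is a \emph{certificate} for $\pi$ if $\pi\propto pe^{-X}$ and $X\ge\gamma Pv$, where $v=-\log\ip{p}{e^{-X}}$.
\end{definition}

Certificates are used only in the analysis. Every initial policy has one, namely
\begin{equation}\label{eq:X0}
X_0=\log\frac{p}{\pi^0}+\frac{\cD_0}{1-\gamma},\qquad\text{with}\quad\|X_0\|\le K:=\frac{2\cD_0}{1-\gamma}.
\end{equation}
Indeed, here $v$ is the constant $\cD_0/(1-\gamma)$, and $X_0\ge v-\cD_0=\gamma v$.

\subsection{Risk-Averse NPG with Exact Policy Evaluation}\label{sec:exact}
Let $\phi(r)=r-1+e^{-r}$. On $[0,\infty)$ this function is increasing, and $0\le\phi(r)\le\min\{r,r^2/2\}$.

\begin{theorem}[Horizon-Free Majorant]\label{thm:majorant}
Let $r_0$ be the norm of any certificate for $\pi_2^{(0)}$, and define
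\[
r_{t+1}=\omega r_t+(1-\omega)\gamma\,\phi(r_t).
\]
The updates \eqref{eq:npg} satisfy the following for all $t\ge0$.
\begin{enumerate}
\item[(i)] $\Delta_t\le\tau\phi(r_t)$ and $\|\log\pi_2^{(t)}-\log p\|\le r_t$.
\item[(ii)] $e^{r_t}-1\le e^{-(1-\omega)t}(e^{r_0}-1)$.
\item[(iii)] If $\omega=0$, then $\Delta_{t+1}\le\tau\phi(\gamma\Delta_t/\tau)$. Moreover, for $0<\epsilon\le\tau$, we have $\Delta_t\le\epsilon$ whenever
\[
t\ge\Bigl\lceil\frac{\Delta_0}{\tau}\Bigr\rceil+\Bigl\lceil\log_2\log_2\frac{2\tau}{\epsilon}\Bigr\rceil .
\]
\end{enumerate}
\end{theorem}

The rate in (ii) is free of $\gamma$, but $r_0$ may be much larger than $\Delta_0/\tau$. The next theorem removes this loss and includes the first-step policy. Let
\[
\ell(y)=\min\{k\in\mathbb Z:\ k\ge1,\ \bw^ky\le1\}.
\]
For $y\ge1$ we have $\ell(y)\le1+\log y/\log(1/\bw)$, where the quotient is zero if $\bw=0$. Define
\begin{equation}\label{eq:T}
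t_0=\ell\Bigl(\frac{8\cD_0}{(1-\gamma)^2}\Bigr),\qquad
t_1=\Bigl\lceil\frac{4}{1-\gamma}\log\Bigl(1+\frac{(1-\gamma)\Delta_0}{(1-\omega)\tau}\Bigr)\Bigr\rceil,\qquad
T=2t_0+t_1 .
\end{equation}

\begin{theorem}[Iteration Complexity of Exact Risk-Averse NPG]\label{thm:complexity}
For all integers $j,k\ge1$ and $t\ge T+j+k$, the updates \eqref{eq:npg} satisfy
\[
\cD_t\le\mu\quad\text{and}\quad\cE_t\le\tau\mu^2,\qquad\text{where }\mu=\max\bigl\{(3/4)^{2^j},\ \bw^k\bigr\}.
\]
In particular, for $0<\epsilon\le\tau/2$, we have $\cE_t\le\epsilon$ whenever
\[
t\ge T+\ell\bigl(\sqrt{\tau/\epsilon}\bigr)+\bigl\lceil\log_2\bigl(2\log(\tau/\epsilon)\bigr)\bigr\rceil .
\]
\end{theorem}

\begin{remark}[Comparison with the risk-averse bound]
Theorem~4 of \citet{yu2023} assumes $\kappa_1/\kappa_2<1/\gamma$ and gives the factor $1-(1-\gamma)(1-\omega)$. Under that assumption, $\bw$ is strictly smaller than their factor. Theorem~\ref{thm:complexity} drops the assumption and gives the asymptotic factor $\bw^2$ for values. For example, if $\omega=\omega_1=1/2$, the coefficient of $\log(1/\epsilon)$ falls from about $2/(1-\gamma)$ to $1/\log4$. By \eqref{eq:uniform}, our bound from the uniform policy does not involve $|\cS|$, $|\cA|$ or $|\cH|$.
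\end{remark}

\begin{remark}[Comparison with risk-neutral bounds]
Theorem~\ref{thm:majorant}(iii) implies $\Delta_{t+1}\le\gamma^2\Delta_t^2/(2\tau)$. The region of quadratic convergence thus has radius of order $\tau$, in place of $\tau(1-\gamma)$. Combining the earlier global and local results gives a waiting time of order $\frac1{1-\gamma}\log\frac{\Delta_0}{\tau(1-\gamma)}$, which diverges as $\gamma\to1$ even when $\Delta_0=\tau$. Our waiting time for SPI is $\lceil\Delta_0/\tau\rceil$. For general learning rates, $t_1\le\lceil4\Delta_0/((1-\omega)\tau)\rceil$.
\end{remark}

The proofs rest on two lemmas. The first bounds the gap of a policy in terms of a certificate.

\begin{lemma}\label{lem:gap}
If $X$ is a certificate for $\pi$ and $m=\|X\|$, then $g^\pi\le v$ and $\|g^\pi\|\le\phi(m)$.
\end{lemma}

\begin{proof}
Define $\psi(r)=r-e^{-m}(e^r-1)$ on $[0,m]$. This function is concave and nondecreasing, with $\psi(0)=0$, $\psi(r)\le r$ and $\psi(m)=\phi(m)$. Both $X$ and $v$ take values in $[0,m]$. Apply Jensen's inequality with the remaining mass $1-\gamma$ placed at zero, and then use the certificate inequality:
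\[
\gamma P\psi(v)\le\psi(\gamma Pv)\le\psi(X).
\]
The two identities in \eqref{eq:gibbs} now give
\[
\cT^\pi\psi(v)\le F(\pi,\psi(X))=F(\pi,X)-e^{-m}\bigl(\ip{\pi}{e^X}-1\bigr)=v-e^{-m}(e^v-1)=\psi(v).
\]
By \eqref{eq:compare}, $g^\pi\le\psi(v)\le\min\{v,\phi(m)\}$.
\end{proof}

The second lemma shows that NPG carries certificates forward.

\begin{lemma}\label{lem:propagate}
Let $X_0$ be a certificate for $\pi^0$, and define
\begin{equation}\label{eq:X}
X_{t+1}=\omega X_t+h\gamma Pg_t,\qquad m_t=\|X_t\|.
\end{equation}
Then, for all $t\ge0$:
\begin{enumerate}
\item[(a)] $X_t$ is a certificate for $\pi^t$;
\item[(b)] $g_{t+1}\le\cT^{\pi^{t+1}}g_t\le g_t$;
\item[(c)] $m_{t+1}\le\gamma m_t+\omega^{t+1}m_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $X_t\ge0$. By \eqref{eq:consistency}, $e^{-\hQ^{(t)}_\tau/\tau}\propto pe^{-\gamma Pg_t}$. Hence \eqref{eq:npg} gives $\pi^t\propto pe^{-X_t}$ by induction. Put $v_t=-\log\ip{p}{e^{-X_t}}$. For every $\pi$,
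\[
F(\pi,X_{t+1})=\omega F(\pi,X_t)+h\cT^\pi g_t .
\]
Evaluating this at $\pi^{t+1}$ and at $\pi^t$, and using \eqref{eq:gibbs}, we obtain
\begin{equation}\label{eq:sandwich}
\omega v_t+h\cT^{\pi^{t+1}}g_t\ \le\ v_{t+1}\ \le\ \omega v_t+hg_t .
\end{equation}
The right inequality gives $X_{t+1}-\gamma Pv_{t+1}\ge\omega(X_t-\gamma Pv_t)$, which proves (a).

The outer terms of \eqref{eq:sandwich} give $\cT^{\pi^{t+1}}g_t\le g_t$. Then $g_{t+1}\le g_t$ by \eqref{eq:compare}, and applying $\cT^{\pi^{t+1}}$ to this inequality proves (b).

By (b) and the left inequality, $v_{t+1}\ge\omega v_t+hg_{t+1}$. Therefore
\[
X_{t+2}-\gamma Pv_{t+1}\le\omega(X_{t+1}-\gamma Pv_t).
\]
Lemma~\ref{lem:gap} gives $g_0\le v_0$, so $X_1-\gamma Pv_0\le\omega X_0$. It follows that $X_{t+1}\le\gamma Pv_t+\omega^{t+1}X_0$. Since $v_t\le m_t$, this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:majorant}]
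The two lemmas and \eqref{eq:X} give
\begin{equation}\label{eq:scalar}
E_t\le\min\{E_0,\phi(m_t)\},\qquad m_{t+1}\le\omega m_t+h\gamma E_t .
\end{equation}
Since $\phi$ is increasing, $m_t\le r_t$ by induction. Together with \eqref{eq:range}, this proves (i).

Next, $r_{t+1}\le r_t-h+he^{-r_t}$. Convexity gives $e^{hy}\le1+(e^h-1)y$ for $y\in[0,1]$. Hence
\[
e^{r_{t+1}}\le e^{r_t-h}\bigl(1+(e^h-1)e^{-r_t}\bigr)=1+e^{-h}(e^{r_t}-1),
\]
which proves (ii).

If $\omega=0$, then \eqref{eq:scalar} gives $E_{t+1}\le\phi(\gamma E_t)\le\phi(E_t)$. The preceding computation with $h=1$ gives $E_t\le e^{E_t}-1\le e^{E_0-t}$. Thus $E_t\le1$ at $t=\lceil E_0\rceil$. Since $E_{t+1}/2\le(E_t/2)^2$, a further $j$ iterations bring $E_t$ down to at most $2\cdot2^{-2^j}$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Use the certificate \eqref{eq:X0}. By \eqref{eq:scalar}, $m_t$ is nonincreasing. By \eqref{eq:T}, $\bw^{t_0}K\le(1-\gamma)/4$.

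\emph{Step 1: reaching $m_t\le1/2$.} Put $f_t=m_t-1/2$. From \eqref{eq:scalar}, $m_{t_0}\le\omega^{t_0}K+E_0$, so $f_{t_0}\le E_0$. For $t\ge t_0$, Lemma~\ref{lem:propagate}(c) gives $f_{t+1}\le\gamma f_t$. If $f_t>0$, then \eqref{eq:scalar} also gives
\[
f_{t+1}\le f_t-h(1-e^{-1/2})\le f_t-h/3 .
\]
Averaging these two bounds with weights $1/4$ and $3/4$ yields
\begin{equation}\label{eq:burn}
(1-\gamma)f_{t+1}+h\le\Bigl(1-\frac{1-\gamma}{4}\Bigr)\bigl((1-\gamma)f_t+h\bigr).
\end{equation}
If $f_t$ were positive throughout $[t_0,t_0+t_1]$, the definition of $t_1$ would give $(1-\gamma)f_{t_0+t_1}+h\le h$, a contradiction. Thus $m_t\le1/2$ and $E_t\le1/8$ for $t\ge t_0+t_1$.

\emph{Step 2: the first-step policy.} Define
\begin{equation}\label{eq:Y}
Y_0=\log\frac{p_1}{\pi_1^{(0)}}+\cD_0,\qquad Y_{t+1}=\omega_1Y_t+(1-\omega_1)\gamma Pg_t,\qquad n_t=\|Y_t\|.
\end{equation}
Then $Y_t\ge0$, $\pi_1^{(t)}\propto p_1e^{-Y_t}$ and $n_{t+1}\le\omega_1n_t+(1-\omega_1)E_t$. Since $n_0\le K$ and $E_t\le K$, we always have $n_t\le K$. Step 1 then gives $n_T\le\bw^{t_0}K+1/8\le1/2$.

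Put $N_t=\max\{m_t,n_t\}$. By \eqref{eq:consistency},
\begin{equation}\label{eq:first}
J^{(t)}_\tau-J^*_\tau=\tau\KL(\pi_1^{(t)}\|p_1)+\tau\ip{\pi_1^{(t)}}{\gamma Pg_t}.
\end{equation}
So \eqref{eq:range} gives $\cD_t\le N_t$ and $\cE_t\le\tau(E_t+n_t^2/8)\le\tau N_t^2$. It remains to show that $N_t\le\mu$.

\emph{Step 3: the final phase.} Since $E_t\le\phi(N_t)\le N_t$, the sequence $N_t$ is nonincreasing, and
\[
N_{t+1}\le\bw N_t+(1-\bw)\phi(N_t)\le\bw N_t+(1-\bw)N_t^2/2,\qquad N_T\le1/2 .
\]
If $N_{T+j}>\bw$, then $N_{t+1}\le\frac32N_t^2$ for $T\le t<T+j$. In this case $\frac32N_{T+j}\le(3/4)^{2^j}$, as required.

Otherwise $N_{T+j}\le\bw$, and we may assume $\bw>0$. For $t\ge T+j$, put $q_t=N_t/(2\bw)\le1/2$. Then
\[
q_{t+1}\le\bw q_t\bigl(1+(1-\bw)q_t\bigr)\le\frac{\bw q_t}{1-(1-\bw)q_t},
\qquad\text{so}\qquad
\frac{q_{t+1}}{1-q_{t+1}}\le\bw\,\frac{q_t}{1-q_t}.
\]
Hence $N_{T+j+k}\le2\bw^kN_{T+j}\le\bw^k$. The iteration count follows from $(3/4)^2\le e^{-1/2}$.
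\end{proof}

\subsection{Accelerated Risk-Averse NPG with Decreasing Regularization}\label{sec:anneal}
Theorem~\ref{thm:majorant}(iii) charges one iteration for each $\tau$ of initial gap. This suggests moving slowly through a sequence of weights, so that each problem starts with a small gap. Given a target weight $\tau$ and a parameter $\vartheta\in(0,1]$, put
\begin{equation}\label{eq:schedule}
\Lambda=\max\Bigl\{1,\log\frac{c_{\max}}{(1-\gamma)\tau}\Bigr\},\qquad
M=\Bigl\lceil\frac{\Lambda}{\log(1+\vartheta)}\Bigr\rceil,\qquad
\tau_k=\tau(1+\vartheta)^{M-k}.
\end{equation}
Start from the uniform policy. In stage $k=1,\dots,M$, run SPI with weight $\tau_k$ until
\begin{equation}\label{eq:test}
\|\hJ^\pi_{\tau_k}-\smin_{\tau_k}\hQ^\pi_{\tau_k}\|\le(1-\gamma)\tau_k .
\end{equation}
Finally, set $\pi_1\propto e^{-Q^\pi_\tau/\tau}$. The method is listed as Algorithm~\ref{alg:anneal} in Appendix~\ref{app:alg}. Like NPG, it accesses the transition kernel only through the soft $Q$-function of the current policy.

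\begin{theorem}[Square-Root Dependence on the Horizon]\label{thm:anneal}
Let $c_\gamma=7+\lceil\log_2\log_2\frac2{1-\gamma}\rceil$. Algorithm~\ref{alg:anneal} performs at most
\[
c_\gamma M+\vartheta R\min\{|\cS||\cA|,M\}
\]
policy evaluations. Its output satisfies $\|\hJ^\pi_\tau-\hJ^*_\tau\|\le\tau$ and $\|J^\pi_\tau-J^*_\tau\|\le\tau$. For $\vartheta=\min\{1,\sqrt{\Lambda/(|\cS||\cA|R)}\}$, the number of evaluations is
\[
O\left(c_\gamma\Lambda+c_\gamma\sqrt{\frac{|\cS||\cA|\,\Lambda\log(|\cA||\cH|)}{1-\gamma}}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The optimal value is concave in the weight, and the cost of a stage is controlled by the change in its slope. These changes telescope. Because the next threshold enters the cost additively, it suffices to track $|\cS||\cA|$ slopes, and so the grid size appears only in a logarithm.

\begin{remark}[Finding an $\epsilon$-optimal policy]
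For the regularized problem and $\epsilon\le\tau$, a further $\lceil\log_2\log_2(2\tau/\epsilon)\rceil$ SPI steps give accuracy $\epsilon$. For the unregularized problem, take $\tau=\epsilon/(1+R)$. Then
\[
J^\pi\le J^\pi_\tau+\tau R\le J^*_\tau+\tau(1+R)\le J^*+\epsilon .
\]
Using the better of $\vartheta=1$ and the choice in Theorem~\ref{thm:anneal}, both problems are solved with
\[
\widetilde O\left(\min\left\{\frac1{1-\gamma},\ \sqrt{\frac{|\cS||\cA|}{1-\gamma}}\right\}\right)
\]
evaluations. This improves on the bounds in Section~\ref{sec:intro} when the horizon is large compared with $|\cS||\cA|$. We claim no running-time advantage over interior-point methods \citep{lee2014}, which depend only logarithmically on the horizon but solve other linear systems built from the full model.
\end{remark}

\subsection{Approximate Risk-Averse NPG with Inexact Policy Evaluation}\label{sec:inexact}
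We return to a fixed weight $\tau$. Suppose that \eqref{eq:npg} is run with estimates of $Q^{(t)}_\tau$ and $\hQ^{(t)}_\tau$ whose errors have norm at most $\delta$. The errors may be biased and adversarial. The quantities $\Delta_t$, $\cE_t$ and $\cD_t$ refer to the resulting policies and their true values.

\begin{theorem}[Quadratic Error Floor]\label{thm:inexact}
Suppose that
\begin{equation}\label{eq:small}
\delta\le\frac{\tau}{16}\max\Bigl\{1-\gamma,\ \sqrt{(1-\omega)(1-\gamma)}\Bigr\}.
\end{equation}
Let $T$ be as in \eqref{eq:T}, and put $\mu_k=(1-\frac{1-\bw}{3})^k$. Then, for all $k\ge0$,
\[
\cE_{2T+k}\le\tau\mu_k+\frac{5\delta^2}{\tau(1-\gamma)},\qquad
\cD_{2T+k}\le\mu_k+\frac{2\delta}{\tau}+\frac{3\delta^2}{\tau^2(1-\gamma)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The floor in Theorem~5 of \citet{yu2023} is a multiple of
\[
C_4=\frac{2\delta}{1-\gamma}\Bigl(1+\frac{\gamma}{(1-\omega)(1-\gamma)}\Bigr)\ge\frac{2\delta}{(1-\gamma)^2}.
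\]
Their result allows every $\delta$, while ours needs \eqref{eq:small}. That condition holds whenever $C_4\le\tau/(8(1-\gamma))$. For SPI and $\epsilon\le\tau$, Theorem~\ref{thm:inexact} tolerates errors of order $\sqrt{(1-\gamma)\tau\epsilon}$, compared with $(1-\gamma)^2\epsilon$ before. A related benefit of strong convexity is known for random errors with small bias \citep{lan2023}.

\section{Lower Bounds}\label{sec:lower}
The following instances have $\lambda=0$, so the bounds apply to both the risk-averse and the risk-neutral problem classes. Part (iii) uses a chain, as does the lower bound of \citet{johnson2023} for unregularized mirror descent. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[Sharpness]\label{thm:lower}
In (ii)--(iv), let $\gamma\ge1/2$ and $\tau\le1/2$, and start from the uniform policy.
\begin{enumerate}
\item[(i)] Fix $\omega\in[0,1)$ and $r_0>0$. There is a sequence of two-state instances, weights $\tau$ and initial certificates of norm $r_0$, with $\gamma\to1$, along which $\Delta_t/\tau-\phi(r_t)\to0$ for every fixed $t$.
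\item[(ii)] There is a two-state instance with $\Delta_t\ge\frac{\tau}{12}\max\{\omega^{2t},24^{-2^{t+1}}\}$ for all $t\ge1$.
\item[(iii)] Let $n\ge1$ and $A\ge2$ be integers. Put $\Gamma=1/(\tau(1-\gamma))$ and $j=\lceil\log\Gamma/\log(1+\frac{A-1}{e})\rceil$. There is an instance with $n+2$ states and $A$ actions such that
\[
\Delta_t\ge\frac{\gamma^{(t+1)j}-\tau(1+\log A)}{1-\gamma}\qquad\text{whenever }(t+1)j\le n .
\]
This remains true if update $t$ uses any parameter $\omega^{(t)}\in[0,1]$ and any weight $\sigma_t\ge\tau$, with $\Delta_t$ still measured at weight $\tau$.
\item[(iv)] For $\delta\le\tau/2$, there are a one-state instance and evaluation errors of norm $\delta$ such that $\lim_t\Delta_t\ge\delta^2/(3\tau(1-\gamma))$.
\end{enumerate}
\end{theorem}

Part (i) shows that the majorant is exact as $\gamma\to1$. Since $\phi(r)\ge r-1$, the coefficient of $\Delta_0/\tau$ in Theorem~\ref{thm:majorant}(iii) cannot be lowered. Part (iv) matches the value floor in Theorem~\ref{thm:inexact} within a factor of $15$.

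In (iii), take $A=2$, $n=\lfloor1/(1-\gamma)\rfloor$ and $\tau\le1/12$. Then $\gamma^n\ge1/4$, so $\Delta_t>\tau$ whenever $t+1\le n/j$, and $j=O(\log\Gamma)$. Thus Theorem~\ref{thm:anneal} is optimal up to logarithms among such schedules when $|\cS||\cA|$ is of order $1/(1-\gamma)$. In particular, its dependence on the problem size cannot be removed.

\begin{remark}[Worst-case complexity at a fixed weight]
Let $\gamma\ge1/2$, $\omega_1\le\omega$, $\tau\le1-\gamma$ and $\epsilon\le\tau^2$, with $\tau$ below a small absolute constant. Over all instances with $\lambda/\alpha\le1/\tau$, the worst-case number of iterations needed to reach $\cE_t\le\epsilon$ from the uniform policy is
\[
\Theta\Bigl(\frac{\log(1/\tau)}{1-\gamma}+\frac{\log(1/\epsilon)}{\log(1/\omega)}+\log\log\frac1\epsilon\Bigr).
\]
The upper bound follows from Theorem~\ref{thm:complexity} and \eqref{eq:uniform}. To absorb the factor $h$ in $t_1$, use $\log\frac1h\le\log\frac1\tau$ if $h\ge1-\gamma$, and $\frac1{1-\gamma}\log\frac{1-\gamma}{h}\le\frac1h\le\frac{2}{\log(1/\omega)}$ otherwise. The first term is necessary by (iii) with $A=\lceil e\Gamma\rceil$ and large $n$, for which $j=1$. The other two terms are necessary by (ii).
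\end{remark}

\section{Conclusions}
Entropy regularization gives NPG a guaranteed amount of progress per iteration that does not vanish with $1-\gamma$. For ECRM objectives, this yields a sharp scalar majorant, a quadratic error floor, and a method whose number of evaluations grows as the square root of the horizon. We do not know whether the square root is optimal when $|\cS||\cA|$ is much smaller than the horizon. It also remains open whether the factor $1-\omega$ can be removed from $t_1$ and from condition \eqref{eq:small}.

\appendix

\section{Omitted Proofs in Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:anneal}]
Call $\|\hJ^\pi_\sigma-\hJ^*_\sigma\|$ the gap of $\pi$ at weight $\sigma$.

\emph{Step 1: the stopping test.} Let $\pi^+$ be the SPI successor of $\pi$ at weight $\sigma$. Lemma~\ref{lem:propagate}(b) with $\omega=0$ reads, in the original units,
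\begin{equation}\label{eq:spi}
\hJ^*_\sigma\le\hJ^{\pi^+}_\sigma\le\cB_\sigma\hJ^\pi_\sigma=\smin_\sigma\hQ^\pi_\sigma\le\hJ^\pi_\sigma .
\end{equation}
So the test \eqref{eq:test} is passed once the gap at weight $\tau_k$ is at most $(1-\gamma)\tau_k$. Conversely, since $\cB_{\tau_k}$ is a $\gamma$-contraction, a policy that passes the test has gap at most $\tau_k$. By \eqref{eq:uniform}, the uniform policy has gap at most $c_{\max}/(1-\gamma)\le\tau_0$ at weight $\tau_0$. We regard it as the output of stage $0$.

\emph{Step 2: monotone slopes.} For a pair $(s,a)$, a distribution $\xi$ on $\cH$ and a policy $\pi$, define
\[
W^{\xi,\pi}_\sigma(s,a)=\sum_{\eta'\in\cH}\xi(\eta')\Bigl[\sigma\log\xi(\eta')+\gamma\lambda\eta'+\gamma(P\hJ^\pi_\sigma)(s,a,\eta')\Bigr].
\]
This is affine in $\sigma$. Its slope lies in $[-R,0]$, because $\log|\cH|+\gamma R\le R$. Let $W_\sigma=\min_{\xi,\pi}W^{\xi,\pi}_\sigma$, where the minimum over $\pi$ is attained at $\pi^*_\sigma$. As a minimum of such affine functions, $W_\sigma(s,a)$ is concave in $\sigma$, with chord slopes in $[-R,0]$. Extend \eqref{eq:schedule} to $k=-1$, and put
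\[
\zeta_k=\frac{W_{\tau_k}-W_{\tau_{k-1}}}{\tau_{k-1}-\tau_k}\quad(0\le k\le M),\qquad
D_k=\max_{s,a}(\zeta_k-\zeta_{k+1})(s,a)\quad(0\le k<M).
\]
Concavity gives $R\ge\zeta_0\ge\dots\ge\zeta_M\ge0$. Bounding each maximum either by $R$ or by the sum over $(s,a)$, we obtain
\begin{equation}\label{eq:telescope}
\sum_{k=0}^{M-1}D_k\le R\min\{|\cS||\cA|,M\}.
\end{equation}

\emph{Step 3: changing the weight.} Let $\pi$ be the output of stage $k<M$. Fix $(s,a)$, let $\xi$ attain $W_{\tau_k}(s,a)$ together with $\pi^*_{\tau_k}$, and put $w(\sigma)=W^{\xi,\pi}_\sigma(s,a)$. Step 1 gives $w(\tau_k)\le W_{\tau_k}+\tau_k$, and minimality gives $w(\tau_{k-1})\ge W_{\tau_{k-1}}$. Since $w$ is affine and $\tau_k-\tau_{k+1}=(\tau_{k-1}-\tau_k)/(1+\vartheta)$,
\[
w(\tau_{k+1})=w(\tau_k)+\frac{w(\tau_k)-w(\tau_{k-1})}{1+\vartheta}\le W_{\tau_k}+2\tau_k+(\tau_k-\tau_{k+1})\zeta_k .
\]
Subtract $W_{\tau_{k+1}}=W_{\tau_k}+(\tau_k-\tau_{k+1})\zeta_{k+1}$. Writing $\sigma=\tau_{k+1}$, so that $\tau_k=(1+\vartheta)\sigma\le2\sigma$, we get
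\begin{equation}\label{eq:transfer}
\min_\xi W^{\xi,\pi}_\sigma(s,a)-W_\sigma(s,a)\le\sigma(4+\vartheta D_k)\qquad\text{for all }(s,a).
\end{equation}
Write $\bar C(x,u)=c(x,a)+\gamma\lambda\eta'$. Summing over $\eta'$ first in the definition of $\cB_\sigma$ gives, for $x=(s,\eta)$,
\begin{align*}
(\cB_\sigma\hJ^\pi_\sigma)(x)&=-\sigma\log\sum_a\exp\Bigl(-\frac{c(x,a)+\min_\xi W^{\xi,\pi}_\sigma(s,a)}{\sigma}\Bigr),\\
\hJ^*_\sigma(x)&=-\sigma\log\sum_a\exp\Bigl(-\frac{c(x,a)+W_\sigma(s,a)}{\sigma}\Bigr).
\end{align*}
By \eqref{eq:spi} and \eqref{eq:transfer}, the gap after the first update of stage $k+1$ is at most $\sigma(4+\vartheta D_k)$.

\emph{Step 4: counting.} Apply Theorem~\ref{thm:majorant}(iii) with weight $\sigma$ and $\epsilon=(1-\gamma)\sigma$. The test is passed after at most $5+\vartheta D_k+\lceil\log_2\log_2\frac2{1-\gamma}\rceil$ further updates. Counting also the first update and the final test, stage $k+1$ uses at most $c_\gamma+\vartheta D_k$ evaluations. Summing with \eqref{eq:telescope} gives the first count. The second follows from $M\le3\Lambda/\vartheta$.

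Since $\tau_M=\tau$, the output has gap at most $\tau$. Finally, $J^\pi_\tau=\smin_\tau Q^\pi_\tau$ and $J^*_\tau=\smin_\tau Q^*_\tau$, so $\|J^\pi_\tau-J^*_\tau\|\le\|Q^\pi_\tau-Q^*_\tau\|\le\gamma\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inexact}]
Put $d=\delta/\tau$, $\nu=d^2/(1-\gamma)$ and $b=\min\{2d,d^2/(2h)\}$. Either alternative in \eqref{eq:small} implies
\begin{equation}\label{eq:bnu}
b\le(1-\gamma)/8,\qquad\nu\le1/256 .
\end{equation}
Define $X_t\ge0$ and $Y_t\ge0$ by \eqref{eq:X0}, \eqref{eq:X} and \eqref{eq:Y}, using the true gaps $g_t$ of the perturbed iterates. Keep the notation $m_t$, $n_t$, $N_t$, $f_t$ and $v_0$ from Section~\ref{sec:exact}.

Let $\tau\varepsilon_t$ be the error in $\hQ^{(t)}_\tau$. Put $Z_0=0$ and $Z_{t+1}=\omega Z_t+h\varepsilon_t$. Then $\|Z_t\|\le d$ and $\pi^t\propto pe^{-X_t-Z_t}$. In the same way, $\pi_1^{(t)}\propto p_1e^{-Y_t-Z'_t}$ with $\|Z'_t\|\le d$. Define
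\[
y_t=F(\pi^t,X_t)\ge0,\qquad\tilde y_t=F(\pi^t,X_t+Z_t).
\]
Then $y_0=\tilde y_0=v_0$ and $|y_t-\tilde y_t|\le d$. By \eqref{eq:gibbs} and Pinsker's inequality, every $\pi$ satisfies
\begin{equation}\label{eq:nearmin}
F(\pi,X_t+Z_t)\ge\tilde y_t,\qquad
F(\pi,X_t)=y_t+\KL(\pi\|\pi^t)+\ip{\pi^t-\pi}{Z_t}\ge y_t-d^2/2 .
\end{equation}
We also have
\begin{equation}\label{eq:split}
\begin{aligned}
F(\pi,X_{t+1})&=\omega F(\pi,X_t)+h\cT^\pi g_t,\\
F(\pi,X_{t+1}+Z_{t+1})&=\omega F(\pi,X_t+Z_t)+h\bigl(\cT^\pi g_t+\ip{\pi}{\varepsilon_t}\bigr).
\end{aligned}
\end{equation}

\emph{Step 1: an approximate certificate.} Evaluate \eqref{eq:split} at $\pi^t$ and apply \eqref{eq:nearmin} at time $t+1$. This gives
\[
y_{t+1}\le\omega y_t+hg_t+d^2/2,\qquad\tilde y_{t+1}\le\omega\tilde y_t+hg_t+hd .
\]
Let $U_0=v_0$ and $U_{t+1}=\omega U_t+hg_t$. The first inequality gives $y_t\le U_t+d^2/(2h)$, and the second gives $y_t\le U_t+2d$. Also $X_t-\gamma PU_t=\omega^t(X_0-\gamma Pv_0)\ge0$. Therefore
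\begin{equation}\label{eq:approxcert}
\gamma Py_t\le X_t+b .
\end{equation}

\emph{Step 2: bounding the gap.} Fix $t$ and write $m=m_t$. Put $\chi(r)=\frac12e^{-2m}(e^{2r}-1)$ on $[0,m]$, and extend $\chi$ with slope $1$ beyond $m$. Then $\chi$ is convex, nondecreasing and $1$-Lipschitz. The function $\psi(r)=r-\chi(r)$ is concave, nondecreasing and $(1-e^{-2m})$-Lipschitz. It vanishes at zero, and its maximum is $m-\frac12(1-e^{-2m})$.

Let $y'=\frac12\log\ip{\pi^t}{e^{2X_t}}\in[0,m]$, so that $\ip{\pi^t}{\chi(X_t)}=\chi(y')$. By \eqref{eq:gibbs}, the Cauchy--Schwarz inequality and Hoeffding's lemma,
\[
y_t=\log\ip{\pi^t}{e^{X_t+Z_t-\ip{\pi^t}{Z_t}}}\le y'+\tfrac12\log\ip{\pi^t}{e^{2(Z_t-\ip{\pi^t}{Z_t})}}\le y'+d^2 .
\]
Hence $F(\pi^t,\psi(X_t))=y_t-\chi(y')\le\psi(y_t)+d^2$. Jensen's inequality and \eqref{eq:approxcert} give $\gamma P\psi(y_t)\le\psi(X_t)+b(1-e^{-2m})$. Together,
\[
\cT^{\pi^t}\psi(y_t)\le\psi(y_t)+d^2+b(1-e^{-2m}).
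\]
By \eqref{eq:compare} and \eqref{eq:bnu},
\[
E_t\le G(m_t),\qquad\text{where }G(m)=m-\tfrac38(1-e^{-2m})+\nu .
\]
We have $G(m)\le m-1/5$ for $m\ge1/2$, and $G(m)\le\frac23m+\nu\le\frac12$ for $m\le1/2$. Recall that $m_{t+1}\le\omega m_t+hE_t$. So $m_t$ falls by at least $h/5$ per iteration while it exceeds $1/2$, and once it is at most $1/2$ it stays so. In particular, $E_t\le\max\{K,1/2\}$ for all $t$.

\emph{Step 3: approximate improvement.} Subtract the second identity in \eqref{eq:split} at $\pi^{t+1}$ from the same identity at $\pi^t$. By \eqref{eq:gibbs},
\[
\KL(\pi^t\|\pi^{t+1})+\omega\KL(\pi^{t+1}\|\pi^t)=h\bigl(g_t-\cT^{\pi^{t+1}}g_t+\ip{\pi^t-\pi^{t+1}}{\varepsilon_t}\bigr).
\]
Pinsker's inequality gives $\cT^{\pi^{t+1}}g_t\le g_t+hd^2/2$. Using \eqref{eq:compare}, and then applying $\cT^{\pi^{t+1}}$, we obtain
\begin{equation}\label{eq:approximp}
g_{t+1}\le g_t+h\nu/2,\qquad g_{t+1}\le\cT^{\pi^{t+1}}g_t+h\nu/2 .
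\end{equation}
Now evaluate \eqref{eq:split} at $\pi^{t+1}$, and use \eqref{eq:nearmin} and \eqref{eq:approximp}:
\[
y_{t+1}\ge\omega y_t+h(g_{t+1}-h\nu/2)-d^2/2,\qquad
\tilde y_{t+1}\ge\omega\tilde y_t+h(g_{t+1}-h\nu/2-d).
\]
Let $V_0=v_0$ and $V_{t+1}=\omega V_t+hg_{t+1}$. As in Step 1, these inequalities give $V_t\le y_t+b+h\nu/2$. Taking $\pi=p$ in \eqref{eq:nearmin} gives $y_t\le m_t+d^2/2$. Also, since $g_0\le v_0$,
\[
X_{t+1}-\gamma PV_t=\omega^t(X_1-\gamma Pv_0)\le\omega^{t+1}K .
\]
Therefore $m_{t+1}\le\gamma m_t+\omega^{t+1}K+b+d^2/2+h\nu/2$. By \eqref{eq:bnu} and $\omega^{t_0}K\le(1-\gamma)/4$,
\begin{equation}\label{eq:approxcontract}
f_{t+1}\le\gamma f_t+h/512\qquad(t\ge t_0).
\end{equation}

\emph{Step 4: reaching $m_t\le1/2$.} Suppose that $f_t>0$ for all $t\le2t_0+2t_1$. By \eqref{eq:approximp}, $E_t\le E_0+th/512$, and so $f_{t_0}\le E_0+t_0h/512$. Step 2 then gives $f_{2t_0}\le f_{t_0}-t_0h/5\le E_0$. Average \eqref{eq:approxcontract} and $f_{t+1}\le f_t-h/5$ with weights $1/8$ and $7/8$. This gives \eqref{eq:burn} with $8$ in place of $4$, and hence $f_{2t_0+2t_1}\le0$, a contradiction.

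So for $t\ge2t_0+2t_1$ we have $m_t\le1/2$ and $E_t\le\frac23m_t+\nu\le1/2$. Since $n_t\le K+1/2$ at all times, it follows that $n_t\le\bw^{t_0}K+1/2\le3/4$ for $t\ge2T$.

\emph{Step 5: conclusion.} For $t\ge2T$ we have $N_t\le1$ and $E_t\le\frac23N_t+\nu$. The recursions for $m_t$ and $n_t$ give $N_{2T+k}\le\mu_k+3\nu$ by induction on $k$. At $t=2T+k$, \eqref{eq:range} and \eqref{eq:first} give $\cD_t\le N_t+2d\le\mu_k+3\nu+2d$ and
\[
\frac{\cE_t}{\tau}\le E_t+\frac{(N_t+2d)^2}{8}\le\frac23N_t+\nu+\frac{N_t}{4}+d^2\le\mu_k+5\nu .\qedhere
\]
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\lambda=0$. If a policy ignores $\eta$ and draws $\eta'$ uniformly and independently of $a$, then so do its successors and the optimal policy. The thresholds then add the same constant to all soft values, so we omit them.

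\emph{Part (i).} There are two states, $s$ and $o$. State $o$ is absorbing, and both of its actions cost $\tau\log2$. At $s$, the action \emph{stop} costs $\tau\log(1/q)$ and leads to $o$. The action \emph{stay} costs $\tau\log(1/(1-q))$ and returns to $s$. For $q\le1/2$ and $\tau\le1/\log(1/q)$, the costs lie in $[0,1]$. The zero function solves the soft Bellman equation, so $p(\text{stop}|s)=q$.

Let $X_0(s,\text{stay})=r_0$, and let all other entries of $X_0$ be zero. This is a certificate. By induction, $g_t(o)=0$, and the only nonzero entry of $X_t$ is $X_t(s,\text{stay})=m_t$. When that entry equals $m$, the probability of stopping and the divergence from $p$ at $s$ are
\[
\rho(m)=\frac{qe^m}{1+q(e^m-1)},\qquad I(m)=m\rho(m)-\log\bigl(1+q(e^m-1)\bigr).
\]
Therefore
\[
E_t=\Phi(m_t),\qquad m_{t+1}=\omega m_t+h\gamma\Phi(m_t),\qquad\text{where }\Phi(m)=\frac{I(m)}{1-\gamma+\gamma\rho(m)}.
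\]
Take $\gamma=1-q^2$ and let $q\to0$. Uniformly on $[0,r_0]$, we have $\rho(m)/q\to e^m$ and $I(m)/q\to me^m-e^m+1$. Thus $\Phi\to\phi$ uniformly on this interval, which contains every $m_t$ and $r_t$. Induction on $t$ proves (i).

\emph{Part (ii).} Use the same instance with $q=1/(1+e)$ and $r_0=1$. The initial policy is then uniform, and $m_t\in[0,1]$. On this interval $I'(m)=m\rho(m)(1-\rho(m))\ge m/6$, so $E_t\ge I(m_t)\ge m_t^2/12$. The recursion gives both $m_{t+1}\ge\omega m_t$ and $m_{t+1}\ge m_t^2/24$. Hence $m_t\ge\max\{\omega^t,24^{-2^t}\}$, which proves (ii).

\emph{Part (iii).} The states are $0,1,\dots,n$ and $o$. States $0$ and $o$ are absorbing. All actions cost $0$ at state $0$ and cost $1$ elsewhere. At a state $k\ge1$, one \emph{forward} action leads to $k-1$, and the other $A-1$ actions lead to $o$.

By symmetry, the iterates are uniform at $0$ and $o$, and they treat the non-forward actions equally. For any such policy $\pi$, put $w^\pi_\sigma(k)=(\hJ^\pi_\sigma(o)-\hJ^\pi_\sigma(k))/\sigma$. Then
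\begin{equation}\label{eq:chain}
w^\pi_\sigma(0)=\frac1{\sigma(1-\gamma)},\qquad
w^\pi_\sigma(k)=\gamma\,\pi(\text{forward}|k)\,w^\pi_\sigma(k-1)-\KL\bigl(\pi(\cdot|k)\,\|\,\text{uniform}\bigr).
\end{equation}
Let $z_t(k)$ be the logarithm of the ratio between the probabilities of the forward action and of any one other action. The update is
\[
z_{t+1}(k)=\omega^{(t)}z_t(k)+(1-\omega^{(t)})\,\gamma\,w^{\pi^t}_{\sigma_t}(k-1),\qquad z_0=0 .
\]
We claim that $z_t(k)\le1$ for all $k>tj$. Suppose this holds at time $t$. The forward probability at those states is at most $e/(e+A-1)$. By \eqref{eq:chain}, for every $\sigma\ge\tau$ and $k\ge(t+1)j$,
\[
w^{\pi^t}_\sigma(k)\le\Gamma\Bigl(\frac{e}{e+A-1}\Bigr)^j\le1 .
\]
The update then gives the claim at time $t+1$.

By \eqref{eq:chain}, the policy that always moves forward has $w_\tau(k)\ge\gamma^k\Gamma-\log A/(1-\gamma)$. It has the same value at $o$ as $\pi^t$. Comparing the two policies at $k=(t+1)j$ gives
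\[
\Delta_t\ge\tau\Bigl(\gamma^k\Gamma-\frac{\log A}{1-\gamma}-1\Bigr),
\]
which implies (iii).

\emph{Part (iv).} Take one state and two actions of equal cost, so that $p$ is uniform. At every iteration, add $\delta$ to one action value and subtract $\delta$ from the other. The log-odds of the policy converge to $2\delta/\tau\le1$ in absolute value. The limiting divergence from $p$ is
\[
\int_0^{2\delta/\tau}\frac{re^r}{(1+e^r)^2}\,dr\ge\frac{(2\delta/\tau)^2}{12}.
\]
Since $\Delta_t=\tau\KL(\pi^t\|p)/(1-\gamma)$, this proves (iv).
\end{proof}

\section{Detailed Algorithm}\label{app:alg}
Algorithm~\ref{alg:anneal} lists the method of Section~\ref{sec:anneal}. Its last step needs no new evaluation, because $Q^\pi_\tau=\hQ^\pi_\tau-\bar C+\bar C_1$.

\begin{algorithm}[ht!]
\caption{Risk-Averse NPG with Decreasing Regularization}\label{alg:anneal}
\begin{algorithmic}[1]
\STATE Given $\tau>0$ and $\vartheta\in(0,1]$, compute $M$ and $\tau_1,\dots,\tau_M$ from \eqref{eq:schedule}. Let $\pi_2$ be uniform.
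\FOR{$k=1,\dots,M$}
\STATE Evaluate $\hQ^\pi_{\tau_k}$, and set $\hJ^\pi_{\tau_k}=\ip{\pi_2}{\hQ^\pi_{\tau_k}+\tau_k\log\pi_2}$.
\WHILE{$\|\hJ^\pi_{\tau_k}-\smin_{\tau_k}\hQ^\pi_{\tau_k}\|>(1-\gamma)\tau_k$}
\STATE Set $\pi_2\propto\exp(-\hQ^\pi_{\tau_k}/\tau_k)$.
\STATE Evaluate $\hQ^\pi_{\tau_k}$ and $\hJ^\pi_{\tau_k}$ for the new policy.
\ENDWHILE
\ENDFOR
\STATE Set $\pi_1\propto\exp(-Q^\pi_\tau/\tau)$ and return $(\pi_1,\pi_2)$.
\end{algorithmic}
\end{algorithm}

\end{document}
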